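# Uniformly Monotone Mappings in Banach Spaces: A Characterization and a Counterexample with Nontrivial Type and Cotype 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a Banach space $E$ carries a mapping $H:E\to E^*$ which is uniformly monotone on bounded sets if and only if bounded, almost harmonic $E$-valued functions on finite networks have small mean gradient. This class lies strictly between the superreflexive spaces and the spaces of nontrivial type. The main step is the construction of a separable reflexive space $Y$ of type 2 with two properties. No uniformly continuous $H:S_Y\to Y^*$ satisfies $\inf\langle x,Hx\rangle>0$, and no operator on $Y^*$ is uniformly monotone on a ball inside its domain. As an application, we identify the reflexive spaces in which some set-valued kernel makes the resolvents of all maximal monotone operators uniformly stable. As a by-product, finite connected cubic graphs with girth tending to infinity, including some expanders, embed coarsely into a uniformly convex space.

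## 1. Introduction

For a real Banach space $E$, we write $B_E$ and $S_E$ for its closed unit ball and unit sphere, and $J$ for its normalized duality mapping.

*Definition 1.1.* An operator $H:E\to2^{E^*}$ is *uniformly monotone* on a set $B$ if for every $\varepsilon>0$ there is $\omega>0$ such that
$$\langle x-y,x^*-y^*\rangle\ge\omega\quad\text{whenever }x,y\in B,\ \|x-y\|\ge\varepsilon,\ x^*\in Hx,\ y^*\in Hy. \tag{1.1}$$

Alber [2], Kamimura and Takahashi [3], and Matsushita and Takahashi [4] built projections and resolvents in Banach spaces from $J$. Shehu [1] used generalized $f$-projections to approximate common solutions of fixed point and equilibrium problems in uniformly convex and uniformly smooth spaces. In such spaces $J$ is uniformly monotone and uniformly continuous on bounded sets.

Xia and Huang [5] replaced $J$ by a strictly monotone mapping $H$. They called a monotone operator $M$ *general $H$-monotone* if $H+\lambda M$ is onto for every $\lambda>0$. Shehu's application [1, Theorem 4.3] uses these operators, but it retains the uniform assumptions on the norm. This raises the question: *in which Banach spaces can some $H$ supply the uniform estimates that $J$ supplies?*

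For gradients the answer is classical. Prüss [6] showed that $J$ is uniformly monotone on bounded sets exactly when the norm is uniformly convex. Other continuous convex potentials do not lead beyond the superreflexive spaces [7, 8]. For general $H$, the answer is the following condition.

*Definition 1.2.* A *network* is a finite set $V$ with symmetric weights $a(v,w)\ge0$. It is *normalized* if $\sum_{v,w}a(v,w)=1$. For $f:V\to E$, put $\Delta f(v)=\sum_wa(v,w)(f(w)-f(v))$ and
$$\operatorname{Dr}(f)=\sum_v\|\Delta f(v)\|,\qquad \operatorname{Gr}(f)=\sum_{v,w}a(v,w)\|f(v)-f(w)\|. \tag{1.2}$$
We say that $E$ has *property* (L) if for every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that, on every normalized network and for every $f:V\to B_E$,
$$\operatorname{Dr}(f)\le\delta(\varepsilon)\ \Longrightarrow\ \operatorname{Gr}(f)\le\varepsilon .$$

This is a qualitative form of the linear Markov cotype of Ball [12], who showed that $\ell_1$ fails Markov cotype 2.

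We first prove that (L) is equivalent to the existence of a uniformly monotone mapping (Theorem 3.1). Property (L) forces nontrivial type. James [10] found nonreflexive spaces of type 2, but the standard examples, those of Pisier and Xu [11], turn out to have (L) (Proposition 3.5). One might therefore expect nontrivial type to be the exact condition. Our main result, Theorem 3.2, shows that it is not, even together with reflexivity and cotype 2.

The counterexample transfers a norm from the cubic tree to finite graphs of large girth without losing type 2. On the tree we use the spaces of [11] and the uniformly bounded representations of Pytlik and Szwarc [13]. We also use finitely supported radial multipliers, an idea going back to Haagerup [14]. The contrast between local and global structure in graphs of large girth has been used for metric embeddings, for example in [15]. The new step is the transfer of the linear structure, in Lemma 3.3 and Proposition 3.4.

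Section 4 applies these results to resolvents. We determine when the uniform estimates exist, but we do not claim a new convergence theorem for the scheme of [1].

## 2. Preliminaries

The letter $C$ denotes absolute constants, and $\xi_1,\xi_2,\dots$ are independent random signs. A seminorm has *type 2 with constant $t$* if
$$\mathbb E\Big\|\sum_{k=1}^n\xi_kx_k\Big\|^2\le t\sum_{k=1}^n\mathbb E\|x_k\|^2 \tag{2.1}$$
for all $n$ and all fixed vectors $x_k$. Random vectors $x_k$ are *predictable* if $x_k$ depends only on $\xi_1,\dots,\xi_{k-1}$. Inequality (2.1) passes to $\ell_2$-sums and to vector-valued $L_2$ spaces.

**Lemma 2.1** (see [8, 9, 18]).

(i) *$E$ has nontrivial type if and only if it does not contain the spaces $\ell_1^n$ uniformly, and if and only if $E^*$ has nontrivial type. The dual of a space of type 2 has cotype 2.*

(ii) *$E$ is superreflexive if and only if it has an equivalent uniformly convex norm. Otherwise, for every $n$ there are $y_0\in E^*$ and predictable $y_1,\dots,y_n$ in $E^*$ with $\|y_k\|\ge1/4$ for $k\ge1$ and $\|y_0+\sum_{k=1}^n\xi_ky_k\|\le1$.*

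(iii) *Hilbert spaces and $\ell_4$ satisfy (2.1) with $t=3$ for all predictable $x_k$.*

Let $bv$ be the space of sequences with norm $\sum_{i\ge1}|x_i-x_{i-1}|$, where $x_0=0$. For $1<p<\infty$, let $\mathcal V_p$ be the real interpolation space $(bv,\ell_\infty)_{1-1/p,\,p}$.

**Lemma 2.2** (Pisier and Xu [11]). *The space $\mathcal V_p$ is not reflexive, and it has type 2 when $p>2$.*

On a normalized network, give $v$ the mass $a(v)=\sum_wa(v,w)$ and discard vertices of mass zero. The operator $Pf(v)=a(v)^{-1}\sum_wa(v,w)f(w)$ is self-adjoint and contracts every $L_p(V;E)$. With $A_m=\frac1m\sum_{k<m}P^k$, we have
$$\operatorname{Dr}(f)=\|(P-I)f\|_{L_1},\qquad (P-I)A_m=\frac{P^m-I}{m},\qquad \|f-A_mf\|_{L_1}\le m\operatorname{Dr}(f). \tag{2.2}$$

A directed edge $e$ of a graph has origin $o(e)$, terminus $t(e)$ and reverse $\bar e$. Let $\mathbb T$ be the cubic tree dual to the Farey tessellation. The group $\Gamma=PSL_2(\mathbb Z)$ consists of the automorphisms of $\mathbb T$ that preserve the cyclic order of the edges at each vertex. It acts on the boundary circle by orientation-preserving homeomorphisms.

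**Lemma 2.3.** *There are a complex Banach space $X$ of type 2, a linear isometric action of $\Gamma$ on $X$, a unit vector $\mathbf 1$, and vectors $\chi_e$ indexed by the directed edges of $\mathbb T$, such that*
$$\|\chi_e\|\le C,\qquad \gamma\chi_e=\chi_{\gamma e},\qquad \chi_e+\chi_{\bar e}=\mathbf 1,\qquad \sum_{o(e)=v}\chi_e=\mathbf 1. \tag{2.3}$$

*Proof.* Consider complex right-continuous step functions on the circle. Let $\|x\|_0$ be $\|x\|_\infty$ plus the sum of the moduli of the jumps. Put $K(s,x)=\inf_y(\|y\|_0+s\|x-y\|_\infty)$, with $y$ ranging over step functions. Let $X$ be the completion under
$$\Big(\int_0^\infty\big(s^{-3/4}K(s,x)\big)^4\,\frac{ds}s\Big)^{1/4},$$
scaled so that the constant function $\mathbf 1$ has norm one. This norm is $\Gamma$-invariant.

Fix a partition of the circle into $n$ consecutive half-open arcs. Sampling at their initial points, followed by zeros, maps our couple into $(bv,\ell_\infty)$ with norm at most 2. Assigning the first $n$ terms of a sequence to the arcs maps back with norm at most 3. Hence every finite-dimensional space of step functions embeds into the complexification of $\mathcal V_4$ with bounded distortion. By Lemma 2.2, $X$ has type 2.

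The Farey geodesic crossed by $e$ divides the circle into two half-open arcs. Let $\chi_e$ be the indicator of the arc toward which $e$ points. Then (2.3) holds. ∎

Let $\Omega\subset\mathbb C$ be the closed triangle with vertices $1$ and $(-1\pm i)/2$. Writing its points as convex combinations of $1$ and a point of the opposite side gives
$$|1-\rho|\le7(1-|\rho|),\qquad\rho\in\Omega. \tag{2.4}$$

**Lemma 2.4.** *For every $\varepsilon\in(0,1)$ there are $\eta>0$, an integer $r\ge1$ and a complex measure $\mu$ on $(1-\eta)\Omega$ such that*
$$\|\mu\|\le C,\qquad \int|1-\rho|\,d|\mu|\le\varepsilon^2,$$
*and the moments $\psi(k)=\int\rho^k\,d\mu$ satisfy $\psi(0)=1$ and $\psi(k)=0$ for $k>r$.*

*Proof.* For small $\eta$, consider on the boundary of $(1-\eta)\Omega$ the function
$$q_0(\rho)=\frac1{\rho-1+2\eta}-\frac1{\rho-1}=\frac{-2\eta}{(\rho-1+2\eta)(\rho-1)}.$$
Its contour integral is $2\pi i$. On the contour, both factors in the denominator have modulus comparable to $\eta+|\rho-(1-\eta)|$. Thus
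$$\oint|q_0|\,|d\rho|\le C,\qquad\oint|1-\rho|\,|q_0|\,|d\rho|\le C\eta\log(1/\eta).$$
By Runge's theorem, some Laurent polynomial $q$ is within $\eta$ of $q_0$ on the contour. The measure $q\,d\rho/(2\pi i)$ has integral $1+O(\eta)$, and its moments vanish from some order on. Divide it by its integral and take $\eta$ small. ∎

Fix an end of $\mathbb T$, and let $v=v^{(0)},v^{(1)},\dots$ be the ray from $v$ to that end. Put $\Sigma\delta_v=\delta_{v^{(1)}}$ and $W_\rho=(I-\rho\Sigma)^{-1}$ on $\ell_1(\mathbb T;X)$, so that $W_\rho\delta_v=\sum_k\rho^k\delta_{v^{(k)}}$.

For a finitely supported $X$-valued function $f$ on the vertices, define $\mathcal Wf\in\ell_2(\mathbb T;L_2(|\mu|;X))$ and $N(f)$ by
$$\mathcal Wf(v)(\rho)=(1-|\rho|^2)^{1/2}\,W_\rho f(v),\qquad N(f)=\|\mathcal Wf\|. \tag{2.5}$$
For the undirected edge $e=\{v,v^{(1)}\}$, put $b_f(e)=\|\mathcal Wf(v)\|$. Then $\sum_eb_f(e)^2=N(f)^2$. Finally, put
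$$(\gamma f)(\gamma v)=\gamma(f(v)),\qquad \Psi_zf=\sum_w\psi(d(z,w))f(w).$$
Part (iii) of the next lemma is the Pytlik–Szwarc estimate [13].

**Lemma 2.5.** *The seminorm $N$ has type 2 with an absolute constant. Moreover:*

(i) *$N(x\delta_v)\le C\|x\|$, and $N(x\delta_v-x\delta_w)\le C\varepsilon\|x\|$ for adjacent $v,w$;*

(ii) *$\|\Psi_zf\|\le CN(f)$;*

(iii) *$N(\gamma f)\le15N(f)$ for $\gamma\in\Gamma$;*

(iv) *if a vertex set $U$ has finite edge boundary $\partial U$, then*
$$\|\mathcal W(1_Uf)-1_U\mathcal Wf\|\le\eta^{-1/2}\sum_{e\in\partial U}b_f(e).$$

*Proof.* Type 2 is inherited from $X$. Part (i) follows from Lemma 2.4 and
$$(1-|\rho|^2)\|W_\rho\delta_v\|_2^2=1,\qquad(1-|\rho|^2)\|W_\rho(\delta_v-\delta_{v^{(1)}})\|_2^2=1-|\rho|^2+|1-\rho|^2\le4|1-\rho|.$$

For (ii), summation over the common part of two rays gives
$$\sum_w\rho^{d(z,w)}f(w)=(1-\rho^2)\sum_v(W_\rho\delta_z)(v)\,W_\rho f(v).$$
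By (2.4), the right side has norm at most $7(1-|\rho|^2)^{1/2}\|W_\rho f\|_2$. Integrate against $\mu$.

For (iii), let $W_\rho'$ correspond to another end. It suffices to bound $\Theta=W_\rho'(I-\rho\Sigma)$ by 15 on $\ell_2(\mathbb T;X)$. Let $(z_j)_{j\in\mathbb Z}$ be the line from the first end to the second. Off this line, $\Theta\delta_v=\delta_v$. On it,
$$\Theta\delta_{z_j}=-\rho\,\delta_{z_{j-1}}+(1-\rho^2)\sum_{k\ge0}\rho^k\delta_{z_{j+k}}.$$
By (2.4), this is convolution with a kernel of $\ell_1$-norm at most 15.

For (iv), substituting $f=(I-\rho\Sigma)W_\rho f$ gives
$$W_\rho(1_Uf)-1_UW_\rho f=\rho\sum_v\big(1_U(v)-1_U(v^{(1)})\big)\,W_\rho f(v)\,W_\rho\delta_{v^{(1)}}.$$
It remains to note that $\|W_\rho\delta_w\|_2\le\eta^{-1/2}$. ∎

## 3. Main Results

**Theorem 3.1.** *For a real Banach space $E$, the following are equivalent:*

(i) *$E$ has property* (L);

(ii) *some mapping $H:E\to B_{E^*}$ is uniformly monotone on every bounded set;*

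(iii) *some operator $H:E\to2^{E^*}$ is uniformly monotone on a ball of positive radius contained in its domain.*

*Proof.* Clearly (ii) implies (iii).

Assume (iii). A monotone operator is locally bounded at interior points of its domain [19]. After choosing a selection, translating and dilating, we have a uniformly monotone $H:B_E\to B_{E^*}$. For $f:V\to B_E$, symmetry of the weights gives
$$\sum_{v,w}a(v,w)\langle f(v)-f(w),Hf(v)-Hf(w)\rangle=-2\sum_v\langle\Delta f(v),Hf(v)\rangle\le2\operatorname{Dr}(f). \tag{3.1}$$
Hence $\operatorname{Gr}(f)\le\varepsilon+4\operatorname{Dr}(f)/\omega$ on a normalized network, with $\omega$ as in (1.1). This proves (i).

Assume (i), and fix an integer $k\ge1$. Call a pair $(x,y)$ *long* if $x,y\in kB_E$ and $\|x-y\|\ge1/k$. Put $\delta_k=6k\,\delta(1/(7k^2))$. We claim that, for every network on a finite subset of $E$,
$$\operatorname{Dr}(\mathrm{id})\ge\delta_k\alpha,\qquad\text{where }\alpha=\sum_{(x,y)\text{ long}}a(x,y). \tag{3.2}$$

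We may assume $\alpha>0$. Replace each long edge $\{x,y\}$ by a path of three edges, each of weight $3a(x,y)$. Give the two new vertices the values $(2x+y)/3$ and $(x+2y)/3$, and call the extended function $f$. Then $\Delta f$ is unchanged at old vertices and vanishes at new ones.

Now remove the old vertices one at a time by the star–mesh transformation. To remove $z$, put $b=\sum_{w\ne z}a(z,w)$. If $b=0$, simply delete $z$. Otherwise, add $a(v,z)a(z,w)/b$ to $a(v,w)$ for all $v,w\ne z$, including $v=w$. This preserves the total weight at each remaining vertex and replaces $\Delta f(v)$ by
$$\Delta f(v)+\frac{a(v,z)}b\,\Delta f(z).$$
So $\operatorname{Dr}(f)$ does not increase.

The final network has total weight $6\alpha$, and $f$ takes values in $kB_E$ on it. Its middle edges have total weight at least $3\alpha$ and length at least $1/(3k)$. After normalization, $\operatorname{Gr}(f/k)\ge1/(6k^2)$. Property (L) now gives (3.2).

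For a finite $S\subset E$ and $f=\mathrm{id}$, the maximum of the left side of (3.1) over all $H\in(B_{E^*})^S$ equals $2\operatorname{Dr}(\mathrm{id})$. By (3.2) and the minimax theorem, some such $H$ satisfies
$$\langle x-y,Hx-Hy\rangle\ge2\delta_k\,1_{\{(x,y)\text{ long}\}}\qquad(x,y\in S).$$
Compactness of $(B_{E^*},w^*)^E$ gives $H_k:E\to B_{E^*}$ satisfying this inequality on all of $E$. Then $\sum_k2^{-k}H_k$ satisfies (ii). ∎

**Theorem 3.2.** *There is a separable reflexive Banach space $Y$ of type 2 with the following properties.*

(i) *No uniformly continuous mapping $H:S_Y\to Y^*$ satisfies $\inf_{x\in S_Y}\langle x,Hx\rangle>0$.*

(ii) *The space $Y^*$ has nontrivial type and cotype 2, but it fails* (L). *Hence no operator on $Y^*$ is uniformly monotone on a ball of positive radius contained in its domain.*

We first construct the finite-dimensional pieces of $Y$. Their norm treats vectors with few large coordinates as vectors on the tree, and measures the remainder in $\ell_4$.

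Fix $\varepsilon$ and the objects of Lemmas 2.4 and 2.5. For a real function $c$ on the directed edges of $\mathbb T$, put
$$\hat c(v)=\sum_{o(e)=v}c(e)\chi_e.$$
Let $1_Uc$ be the restriction of $c$ to edges with origin in $U$, and let $(\gamma c)(\gamma e)=c(e)$. Both operations commute with $c\mapsto\hat c$.

Since $\psi$ has finite support, there is an integer $\Lambda\ge1$ with $\|\Psi_z\hat c\|\le\Lambda\|c\|_\infty$ for all $z$ and $c$. Choose an integer $D\ge1/\varepsilon$, and put
$$\tau=\frac1{\Lambda^2D},\qquad\kappa=\frac{D^2}{\tau^2}.$$
Choose an even integer $R\ge\max\{2r+2,\ 2048\kappa^4/\eta\}$.

For finitely supported $c$, define
$$|c|_{\mathbb T}=\inf\{N(\hat c_0)+\Lambda\|c-c_0\|_4:\ c_0\text{ finitely supported}\}. \tag{3.3}$$
This seminorm has type 2 with an absolute constant, because $N$ and $\ell_4$ do. By Lemma 2.5,
$$|c|_{\mathbb T}\le\min\{N(\hat c),\Lambda\|c\|_4\},\qquad|\gamma c|_{\mathbb T}\le15|c|_{\mathbb T},\qquad\|\Psi_z\hat c\|\le C|c|_{\mathbb T}. \tag{3.4}$$

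Let $G$ be a finite connected cubic graph with vertex set $V$ and girth greater than $2R$. Choose cyclic orders at its vertices and a covering $\pi:\mathbb T\to G$ that preserves them. The deck transformations belong to $\Gamma$ and act transitively on each fibre. A ball of radius $R$ in $\mathbb T$ meets each fibre at most once.

A *lift* of $S\subset V$ is a map $\sigma:S\to\mathbb T$ such that $\pi\sigma=\mathrm{id}$ and $d(\sigma v,\sigma w)\le R$ whenever $d(v,w)\le R$. The inequality $d(\sigma v,\sigma w)\ge d(v,w)$ always holds.

A function $c$ on the directed edges of $G$ *lives on* $S$ if $c=1_Sc$. In that case we put $\sigma c=1_{\sigma S}(c\circ\pi)$. This operation preserves all $\ell_p$-norms.

We shall use the following fact:

> (∗) Given $k$ and $l$, if the girth is large enough, then every set within distance $l$ of some $k$ vertices has a lift.

Indeed, consider the subgraph induced on the $(l+R)$-neighbourhood of those vertices. Its components have diameter at most $k(2l+2R+1)$, so they are trees when the girth is large. Lift each of these trees to $\mathbb T$ and restrict to the given set.

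**Lemma 3.3.** *Let $S'\subset S\subset V$, with $|S|\le\kappa$ and $d(S',S\setminus S')>R$. The case $S'=S$ is allowed. Let $\sigma'$ be a lift of $S$ and $\sigma$ a lift of $S'$. If $c$ lives on $S$, then*
$$|\sigma(1_{S'}c)|_{\mathbb T}\le30\,|\sigma'c|_{\mathbb T}.$$

*Proof.* Divide $S'$ into the classes $S_j$ of the equivalence relation generated by $d(v,w)\le R$. Choose a deck transformation $\gamma_j$ such that $\sigma=\gamma_j\sigma'$ at one point of $S_j$. Since balls of radius $R$ meet each fibre at most once, this equality propagates to all of $S_j$.

Fix a finitely supported $c_0$ and put $f=\hat c_0$. For each $v\in S_j$, consider the paths from $\sigma'v$ to the points
$$\sigma'w\quad(w\in S\setminus S_j),\qquad\gamma_j^{-1}\sigma w\quad(w\in S'\setminus S_j).$$
All these paths have length greater than $R$. By Lemma 2.5(iii), the function $e\mapsto b_f(e)+b_{\gamma_jf}(\gamma_je)$ has $\ell_2$-norm at most $16N(f)$. Among the first $R/2$ edges of each path, choose one where this function is at most $16\sqrt{2/R}\,N(f)$, and call it a *$j$-cut*. Altogether we make at most $2\kappa^2$ choices.

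Let $U_j$ be the set of vertices joined to $\sigma'S_j$ by a path without $j$-cuts. Then $\partial U_j$ consists of $j$-cuts, and $U_j\cap\sigma'S=\sigma'S_j$.

The sets $U_j$ are pairwise disjoint. To see this, suppose that $z\in U_j\cap U_l$, with $j\ne l$, is joined in this way to $\sigma'v$ and to $\sigma'w$. The cuts on the path between $\sigma'v$ and $\sigma'w$ force the median of these three points to lie at distance less than $R/2$ from both ends. This contradicts $d(\sigma'v,\sigma'w)>R$. The second family of paths shows in the same way that the sets $\gamma_jU_j$ are pairwise disjoint.

Put $f_j=1_{U_j}f$ and
$$\epsilon_j=\|\mathcal Wf_j-1_{U_j}\mathcal Wf\|,\qquad \epsilon_j'=\|\mathcal W(\gamma_jf_j)-1_{\gamma_jU_j}\mathcal W(\gamma_jf)\|.$$
Lemma 2.5(iv) and the choice of $R$ give
$$\sum_j(\epsilon_j+\epsilon_j')\le32\kappa^2\sqrt{2/(\eta R)}\,N(f)\le N(f).$$
Using the two disjointness statements and Lemma 2.5(iii), we obtain
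$$\begin{aligned}
N\Big(\sum_j\gamma_jf_j\Big)&\le\Big(\sum_jN(\gamma_jf_j)^2\Big)^{1/2}+2\sum_j\epsilon_j'\\
&\le15\Big(\sum_jN(f_j)^2\Big)^{1/2}+2\sum_j\epsilon_j'\\
&\le15\Big(N(f)+\sum_j\epsilon_j\Big)+2\sum_j\epsilon_j'\le30N(f).
\end{aligned}$$

Let $c_1=\sum_j\gamma_j(1_{U_j}c_0)$. We have just shown that $N(\hat c_1)\le30N(\hat c_0)$. Also,
$$\sigma(1_{S'}c)-c_1=\sum_j\gamma_j\big(1_{U_j}(\sigma'c-c_0)\big),$$
and by disjointness this has $\ell_4$-norm at most $\|\sigma'c-c_0\|_4$. Take the infimum over $c_0$. ∎

Consider two sets of real functions on the directed edges of $G$:

- $\mathcal S$ consists of the functions $s$ with $\|s\|_2\le D$ that live on a set of at most $\kappa$ vertices having a lift $\sigma$ with $|\sigma s|_{\mathbb T}\le1$;
- $\mathcal B$ consists of the functions $s$ with $\Lambda\|s\|_4\le1$.

Let $Y_{G,\varepsilon}$ be the space of all real functions on the directed edges of $G$. Its norm $\|\cdot\|$ is the gauge of the convex hull of $\mathcal S\cup\mathcal B$.

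**Proposition 3.4.** *There are absolute constants $C_0$ and $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let the girth of $G$ be sufficiently large in terms of $\varepsilon$. Then $Y_{G,\varepsilon}$ has type 2 with constant $C_0$, and the vectors*
$$F(e)=\delta_{\bar e}-\delta_e,\qquad u(v)=\sum_{o(e)=v}F(e)$$
*satisfy:*

(a) *$\|F(e)\|\le C_0$, and $\|u(v)-u(w)\|\le C_0\varepsilon$ for adjacent $v,w$;*

(b) *$\|u(v)\|\ge1/C_0$, and $\|u(v)-u(w)\|\ge1/C_0$ when $d(v,w)>r+1$.*

*Proof.* We first show that if $c$ lives on a set of any cardinality having a lift $\sigma$, then
$$\|c\|\le3\max\{|\sigma c|_{\mathbb T},\ \|c\|_2/D\}. \tag{3.5}$$
Assume that the maximum is 1. Write $c=c'+c''$, where $c'$ retains the entries of modulus greater than $\tau$. There are at most $\kappa$ such entries. Since $\|c''\|_4^4\le\tau^2D^2=\Lambda^{-4}$, we have $c''\in\mathcal B$. By (3.4), $|\sigma c'|_{\mathbb T}\le2$. Thus $c'/2\in\mathcal S$, and (3.5) follows.

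*Type 2.* By convexity and homogeneity, it suffices to bound $\mathbb E\|y\|^2$ for
$$y=\sum_i\xi_i\lambda_is_i,\qquad\sum_i\lambda_i^2\le1,\qquad s_i\in\mathcal S\cup\mathcal B.$$
The terms from $\mathcal B$ are controlled by the type of $\ell_4$. So assume that every $s_i$ belongs to $\mathcal S$, with associated set $S_i$ and lift $\sigma_i$.

Put $\nu(v)=\sum_i\lambda_i^2\|1_{\{v\}}s_i\|_2^2$. Since $\sum_v\nu(v)\le D^2$, the set $V_0=\{\nu>\tau^2\}$ has at most $\kappa$ points. For some $0\le k<\kappa$, the annulus
$$Q=\{v:\ kR<d(v,V_0)\le(k+1)R\}$$
has $\nu$-mass at most $D^2/\kappa=\tau^2$. Put $B=\{v:d(v,V_0)\le kR\}$. By (∗), $B$ has a lift $\sigma$ once the girth exceeds a bound depending only on $\kappa$ and $R$.

Outside $B$, the fourth moment of a sum of random signs gives
$$\mathbb E\|1_{V\setminus B}\,y\|_4^4\le3\sum_{v\notin B}\nu(v)^2\le3\tau^2D^2=3\Lambda^{-4}.$$
Hence $\mathbb E\|1_{V\setminus B}\,y\|^2\le\sqrt3$.

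Inside $B$, apply Lemma 3.3 with $S=S_i\setminus Q$ and $S'=S_i\cap B$. Together with (3.4), it gives
$$|\sigma(1_Bs_i)|_{\mathbb T}\le30\,|\sigma_i(s_i-1_Qs_i)|_{\mathbb T}\le30\,(1+\Lambda\|1_Qs_i\|_2).$$
Consequently,
$$\sum_i\lambda_i^2|\sigma(1_Bs_i)|_{\mathbb T}^2\le1800(1+\Lambda^2\tau^2)\le3600.$$
The type of $|\cdot|_{\mathbb T}$ yields $\mathbb E|\sigma(1_By)|_{\mathbb T}^2\le C$. Also $\mathbb E\|1_By\|_2^2\le D^2$. By (3.5), $\mathbb E\|1_By\|^2\le C$. This proves the type estimate.

*Proof of* (a). Choose $\tilde v\in\pi^{-1}(v)$, and let $\tilde u$ be the lift of $u(v)$ around $\tilde v$. By (2.3), $\sum_{o(e)=\tilde v}\chi_{\bar e}=2\cdot\mathbf 1$. Therefore
$$\widehat{\tilde u}=\mathbf 1\delta_{\tilde v}+\sum_{o(e)=\tilde v}\chi_{\bar e}\,(\delta_{t(e)}-\delta_{\tilde v}). \tag{3.6}$$
By Lemma 2.5(i), the last sum has $N$-seminorm at most $C\varepsilon$. The same lemma then shows that, for adjacent $v,w$, the lift of $u(v)-u(w)$ has $|\cdot|_{\mathbb T}$-seminorm at most $C\varepsilon$. Its $\ell_2$-norm is at most $5\le5\varepsilon D$. Now (3.5) gives the second estimate in (a). The first follows in the same way from $N(x\delta_v)\le C\|x\|$.

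*Proof of* (b). Choose $\phi\in X^*$ with $\|\phi\|=\phi(\mathbf 1)=1$, and put
$$\ell_v(c)=\operatorname{Re}\phi\big(\Psi_{\tilde v}\,\widehat{c\circ\pi}\big).$$
By the choice of $\Lambda$, we have $|\ell_v|\le1$ on $\mathcal B$.

Let $s\in\mathcal S$, with associated set $S$ and lift $\sigma$. If $d(v,S)>r$, then $\ell_v(s)=0$. Otherwise, choose $w_0\in S$ and a deck transformation $\gamma$ such that $d(\gamma\sigma w_0,\tilde v)\le r$. Suppose that $d(z,\tilde v)\le r$ and $w=\pi z\in S$. Then $z$ and $\gamma\sigma w$ lie in the same fibre and within distance $R$ of $\gamma\sigma w_0$, so they coincide. Thus $s\circ\pi$ and $\gamma\sigma s$ agree on all edges with origin within distance $r$ of $\tilde v$. By (3.4), $|\ell_v(s)|\le C$.

It follows that $\|\ell_v\|\le C$. By (3.6) and Lemma 2.5(ii), $\ell_v(u(v))\ge1-C\varepsilon\ge1/2$. Finally, $\ell_v(u(w))=0$ when $d(v,w)>r+1$. This proves (b). ∎

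*Proof of Theorem 3.2.* Let $\varepsilon_n\to0$, with $\varepsilon_n\le\varepsilon_0$. Choose cubic graphs $G_n$ of sufficiently large girth, for example from [23]. Let $Y$ be the $\ell_2$-sum of the spaces $Y_{G_n,\varepsilon_n}$. It is separable and reflexive, and it has type 2. By Lemma 2.1(i), $Y^*$ has nontrivial type and cotype 2.

Regard $G_n$ as a normalized network with equal weights on its edges, and write $\operatorname{Av}$ for the average over its vertex set $V$. Since $F(\bar e)=-F(e)$, every $h:V\to Y^*$ satisfies
$$\operatorname{Av}\langle u,h\rangle=\frac1{2|V|}\sum_e\langle F(e),h(o(e))-h(t(e))\rangle\le\tfrac32C_0\operatorname{Gr}(h). \tag{3.7}$$

Suppose that $H:S_Y\to Y^*$ is uniformly continuous and $\inf\langle x,Hx\rangle>0$. Take $h(v)=H(u(v)/\|u(v)\|)$. By Proposition 3.4, the left side of (3.7) stays bounded away from zero, while $\operatorname{Gr}(h)\to0$ as $n\to\infty$. This contradiction proves (i).

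For (ii), choose $\varphi(v)\in S_{Y^*}$ norming $u(v)$. Put $m=\lfloor\varepsilon_n^{-1/2}\rfloor$ and $h=A_m\varphi$. Then $h$ takes values in $B_{Y^*}$, and $\operatorname{Dr}(h)\le2/m\to0$ by (2.2). On the other hand,
$$\operatorname{Av}\langle u,h\rangle=\operatorname{Av}\langle A_mu,\varphi\rangle\ge\frac1{C_0}-mC_0\varepsilon_n.$$
By (3.7), $\liminf_n\operatorname{Gr}(h)\ge2/(3C_0^2)$. Thus $Y^*$ fails (L), and Theorem 3.1 completes the proof. ∎

We next show that the Pisier–Xu spaces themselves do not give such a counterexample. The symmetry argument below is related to one used for random walks on an interval in [22].

**Proposition 3.5.** *For $1<p<\infty$, the space $\ell_p(\mathcal V_p)$ has property* (L).

*Proof.* On a normalized network, define $\mathcal R_mg(v,w)=A_mg(v)-A_mg(w)$. This operator maps functions on $V$ to functions on $(V\times V,a)$. Its norm is at most 2 on both $L_1(bv)$ and $L_\infty(\ell_\infty)$. Let $K$ be the $K$-functional of this couple, and put
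$$\mathcal J(s,g)=\max\{\|g\|_{L_1(bv)},\ s\|g\|_{L_\infty(\ell_\infty)}\},\qquad\beta=m^{-1/3}.$$
We claim that
$$K(s,\mathcal R_mg)\le25\beta\,\mathcal J(s,g). \tag{3.8}$$

Assume that $\mathcal J(s,g)=s$. Write $f=A_mg$ and $h=\mathcal R_mg$, and let subscripts denote coordinates. Put $\lambda_i=A_m|g_i-g_{i-1}|$, so that $|h_i-h_{i-1}|\le\lambda_i(v)+\lambda_i(w)$. For every $j$, symmetry and (2.2) give
$$\int h_j^2\,\lambda_i(v)\,da=\int f_j^2\,(P-I)\lambda_i-2\int\lambda_if_j\,(P-I)f_j\le\frac6m\|g_i-g_{i-1}\|_{L_1}.$$
Hence
$$\int\sum_i(h_i^2+h_{i-1}^2)\,|h_i-h_{i-1}|\,da\le\frac{24s}m.$$
Let $h_i'=\operatorname{sign}(h_i)(|h_i|-\beta)_+$. Then $|h_i-h_i'|\le\beta$ and
$$|h_i'-h_{i-1}'|\le\beta^{-2}(h_i^2+h_{i-1}^2)\,|h_i-h_{i-1}|.$$
So $\|h'\|_{L_1(bv)}\le24\beta s$, which proves (3.8).

Put $\theta=1-1/p$. For a decomposition $g=\sum_{j\in\mathbb Z}g^j$, the endpoint bounds and (3.8) give
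$$2^{-i\theta}K(2^i,\mathcal R_mg)\le\sum_jb_{i-j}\,2^{-j\theta}\mathcal J(2^j,g^j),$$
where $b_l=2^{-l\theta}\min\{2,\ 2^{l+1},\ 25\beta\max(1,2^l)\}$. By dominated convergence, $\sum_lb_l\to0$ as $m\to\infty$.

The $K$- and $J$-methods of interpolation are equivalent, and $(L_1(bv),L_\infty(\ell_\infty))_{\theta,p}=L_p(\mathcal V_p)$, with constants depending only on $p$ [18, 21]. Therefore the norm of $\mathcal R_m$ on $L_p(\mathcal V_p)$ is at most some $\zeta_m\to0$, uniformly over networks. The same bound holds on $L_p(\ell_p(\mathcal V_p))$.

If $g$ takes values in the unit ball of $\ell_p(\mathcal V_p)$, then (2.2) gives $\operatorname{Gr}(g)\le\zeta_m+2m\operatorname{Dr}(g)$. This proves (L). ∎

**Corollary 3.6.** *Every superreflexive space has* (L), *and every space with* (L) *has nontrivial type. Both converses fail, even among separable reflexive spaces.*

*Proof.* The first assertion follows from Lemma 2.1(ii), [6] and Theorem 3.1.

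For the second, use the networks from the proof of Theorem 3.2(ii). Apply $A_m$ to the function $v\mapsto\delta_v\in\ell_1(V)$, obtaining $f$ with $\operatorname{Dr}(f)\le2/m$. The linear contraction $\delta_v\mapsto\varphi(v)$ maps $f$ to $h$, so $\operatorname{Gr}(f)\ge\operatorname{Gr}(h)$. Thus a space containing the spaces $\ell_1^n$ uniformly fails (L), and Lemma 2.1(i) applies.

Theorem 3.2 refutes the second converse. For the first, take increasing finite-dimensional subspaces whose union is dense in a separable nonreflexive subspace of $\mathcal V_p$. Their $\ell_p$-sum is reflexive and not superreflexive, and it has (L) by Proposition 3.5. ∎

*Remark 3.7.* Theorem 3.2(i) assumes no monotonicity, and its proof applies to every equivalent norm on $Y$. We do not know whether property (L) passes to dual spaces.

## 4. Applications

By a *kernel* we mean a strictly monotone operator $H:E\to2^{E^*}$ with nonempty values. A kernel is *stable* for a class of monotone operators if, for all $k,\varepsilon>0$, there is $\delta>0$ such that every $M$ in the class satisfies
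$$x,y\in kB_E,\quad x^*\in(H+M)x,\quad y^*\in(H+M)y,\quad\|x^*-y^*\|\le\delta\quad\Longrightarrow\quad\|x-y\|\le\varepsilon.$$
When $M$ is the subdifferential of the sum of a convex function $f$ and an indicator function, the resolvent $(H+M)^{-1}$ is the generalized $f$-projection with $J$ replaced by $H$.

**Theorem 4.1.** *For a reflexive Banach space $E$, the following are equivalent:*

(i) *$E$ has property* (L);

(ii) *some kernel $H$ is stable for the class of all maximal monotone operators, and makes each of them general $H$-monotone;*

(iii) *some kernel is stable for the normal cone operators of line segments.*

*These conditions hold in some reflexive spaces with no equivalent uniformly convex norm. They fail in the space $Y^*$ of Theorem 3.2.*

*Proof.* Assume (i). Let $H_0$ be the mapping in Theorem 3.1(ii), and let $\bar H$ be a maximal monotone extension of it. For $x^*\in\bar Hx$ and $y^*\in\bar Hy$, put $x'=(2x+y)/3$ and $y'=(x+2y)/3$. Monotonicity gives
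$$\langle x-y,x^*-y^*\rangle\ge3\langle x'-y',H_0x'-H_0y'\rangle.$$
So $\bar H$ is uniformly monotone on bounded sets.

Renorm $E$ so that $E$ and $E^*$ are strictly convex, and put $H=J+\bar H$. Let $M$ be maximal monotone. Since $\bar H$ has full domain, Rockafellar's sum and surjectivity theorems [20] show that $\bar H+\lambda M$ is maximal monotone and that $H+\lambda M$ is onto. If $\|x-y\|>\varepsilon$ in the definition of stability, then
$$\omega\le\langle x-y,x^*-y^*\rangle\le2k\|x^*-y^*\|,$$
where $\omega>0$ does not depend on $M$. This proves (ii), which contains (iii).

Assume (iii), and let $\delta$ correspond to $k=1$ and $\varepsilon$. Take $x,y\in B_E$ with $\|x-y\|>\varepsilon$, and take $h_x\in Hx$ and $h_y\in Hy$. Choose $j\in S_{E^*}$ norming $y-x$, and put
$$s=\frac{\langle y-x,h_y-h_x\rangle}{\|y-x\|}\ge0.$$
Let $M$ be the normal cone operator of $[x,y]$. Then $h_x\in(H+M)x$. The functional $h_x+sj-h_y$ annihilates $y-x$, so $h_x+sj\in(H+M)y$. Stability forces $s>\delta$. Hence $H$ is uniformly monotone on $B_E$, and Theorem 3.1 gives (i).

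The last assertions follow from Corollary 3.6 and Theorem 3.2. ∎

The construction also has a consequence outside monotone operator theory. Graphs $G_i$ *embed coarsely* into a Banach space if there are uniformly Lipschitz maps $\Phi_i$ and a function $\varrho(t)\to\infty$ such that $\|\Phi_i(v)-\Phi_i(w)\|\ge\varrho(d(v,w))$.

Lafforgue [16] and Mendel and Naor [17] constructed expanders that embed coarsely into no uniformly convex space. Whether all expanders behave in this way is a question discussed in [17]. We record the following by-product without a claim of priority.

**Theorem 4.2.** *Every sequence of finite connected cubic graphs with girth tending to infinity embeds coarsely into some uniformly convex Banach space. In particular, this holds for the cubic Ramanujan expanders of* [23].

*Proof.* Repeat the construction with $X=\mathbb C$, the trivial action of $\Gamma$, and $\chi_e=1/3$. Call the resulting spaces $Z_{G,\varepsilon}$, and now put $u(v)=\sum_{o(e)=v}\delta_e$.

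The relation $\chi_e+\chi_{\bar e}=\mathbf 1$ was used only in (3.6), which is replaced by $\widehat{\tilde u}=\delta_{\tilde v}$. Therefore Lemma 3.3, inequality (3.5) and the estimates for $u$ in Proposition 3.4 remain valid. The seminorm $N$ is now Hilbertian. By Lemma 2.1(iii), $|\cdot|_{\mathbb T}$ satisfies (2.1) for predictable vectors with an absolute constant.

Fix $n$. We claim that, for girth large in terms of $n$ and $\varepsilon$, the space $Z_{G,\varepsilon}$ satisfies (2.1) for predictable $x_1,\dots,x_n$ with an absolute constant $C_1$.

By convexity, we may take each of the $2^n-1$ values of the $x_k$ to be a multiple of an element of $\mathcal S\cup\mathcal B$, and estimate in terms of the multipliers. The part coming from $\mathcal B$ is controlled by Lemma 2.1(iii). The elements of $\mathcal S$ together live on at most $2^n\kappa$ vertices, so they have a common lift $\sigma$ by (∗). Each of them satisfies $|\sigma s|_{\mathbb T}\le30$ by Lemma 3.3. Apply the predictable form of (2.1) to $|\cdot|_{\mathbb T}$ and to $\|\cdot\|_2$, and then use (3.5). This proves the claim.

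Now fix $n>25C_1$ and put $\varepsilon_k=2^{-k}\varepsilon_0$. Choose strictly increasing girth thresholds $g_k$ sufficient for $n$ and $\varepsilon_k$, and let $r_k$ be the corresponding radii from Lemma 2.4. Let $Z$ be the $\ell_2$-sum of all the spaces $Z_{G_i,\varepsilon_k}$ for which $G_i$ has girth at least $g_k$. Then $Z$ satisfies the same inequality for $n$ predictable vectors.

Suppose that $Z$ is not superreflexive. Take $y_k$ from Lemma 2.1(ii), and choose predictable unit vectors $x_k$ with $\langle x_k,y_k\rangle\ge1/5$. Then
$$\frac n5\le\mathbb E\Big\langle\sum_k\xi_kx_k,\ y_0+\sum_k\xi_ky_k\Big\rangle\le\sqrt{C_1n},$$
which contradicts the choice of $n$. Thus $Z$ has an equivalent uniformly convex norm.

Let $\Phi_i(v)$ have the coordinate $u(v)$ in each summand belonging to $G_i$, and zero in the others. These maps are uniformly Lipschitz, since $\sum_k\varepsilon_k^2<\infty$. If $G_i$ has girth at least $g_k$ and $d(v,w)>1+\max_{j\le k}r_j$, then
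$$\|\Phi_i(v)-\Phi_i(w)\|\ge\sqrt k/C.$$
For each $k$, only finitely many of the graphs have girth less than $g_k$, and these have bounded diameter. Hence the embedding is coarse. ∎
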